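# Risk Estimation as Curve Extrapolation: Optimal Rates under Error Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm is *error stable* if one training example changes its test error by at most $\beta$. We determine how accurately the test error of such an algorithm can be estimated from its own $n$ training examples. The minimax accuracy is $\Theta(\beta^{1/3}+n^{-1/2})$, and a single hold-out set attains it. At the usual level $\beta=1/n$ the rate is therefore $n^{-1/3}$, whereas hypothesis stability of the same order gives $n^{-1/2}$. The lower bound applies to every estimator, even when the algorithm is known and is stable on all datasets. For stability in probability, it already holds for a spectral-thresholding linear classifier on Gaussian data of polynomial dimension. We then treat an arbitrary convex assumption on the learning curve. A modulus of continuity gives the minimax accuracy up to an absolute constant, and a weighted form of progressive validation attains it. This yields optimal rates for smooth curves, for convex curves, and for extrapolating scaling laws beyond the available data.

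## 1 Introduction

A classifier is often trained on all available data, and its test error must then be estimated from the same data. The classical guarantees for this task rest on algorithmic stability. If deleting one example changes a random prediction with probability $O(1/n)$, leave-one-out validation is accurate to $O(n^{-1/2})$, as a fresh test set would be [9, 5].

Many algorithms have unstable predictions and yet a stable test error. Kearns and Ron [13] introduced *error stability* to describe them. Leave-one-out validation can fail under this condition alone, and their positive results need further assumptions. This leaves a basic question:

> What is the best accuracy that any estimator can guarantee under error stability alone?

Holding out $m$ examples incurs bias $m\beta$ and noise $m^{-1/2}$, which balance at $\beta^{1/3}$. This looks wasteful. For $\beta=1/n$ it validates on only $n^{2/3}$ examples, although bounded differences show that the test error itself fluctuates by just $O(n^{-1/2})$. One might hope to do better by averaging over splits, correcting the bias, or using the algorithm's description. We prove that in general none of these can succeed. The results are as follows.

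- **Optimal rate under error stability (Sec. 3):** At confidence $1-\delta$, the minimax accuracy is of order $(\beta\log(1/\delta))^{1/3}+\sqrt{\log(1/\delta)/n}$. The upper bound needs only stability in probability. The lower bound holds under stability for every dataset.

- **A Gaussian hard instance (Sec. 4):** The $\beta^{1/3}$ barrier arises for a linear classifier obtained by soft-thresholding the eigenvalues of an empirical mean matrix.

- **General learning curves (Sec. 5 & 6):** We characterize the minimax accuracy for every convex class of learning curves that contains the curve of random guessing. Smoothness of order $r$ gives $n^{-r/(2r+1)}$. For completely monotone curves, which include mixtures of power laws, the error after doubling the data can be predicted to accuracy $n^{-1/6+o(1)}$ and no better.

Section 2 fixes the model, Sections 3 to 6 state and discuss the results, and the appendix contains the complete proofs.

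### 1.1 Related work

Hypothesis stability [9] and uniform stability [5, 6] control how individual predictions or losses change. Error stability controls only the average loss. It was defined in probability by [13] and in the worst case by [5], and [14] compares many variants.

Nachum, Urbanke and Weinberger [17] decompose the error of $k$-fold cross-validation into a term measuring stability of the risk and a fold covariance. For each $k$, they construct an algorithm on which cross-validation does no better than one fold; see also [18]. Such bounds do not constrain other estimators. For example, an algorithm whose test error is always $1/2$ can defeat cross-validation while a constant estimator is exact. Luo and Barber [16] prove limits for tests that access the algorithm as a black box. Chen et al. [8] prove a lower bound against all estimators for threshold rules in a Gaussian sequence model, where the excess over the parametric rate is logarithmic. To our knowledge, the optimal rate under error stability was unknown, as was whether $\beta=1/n$ permits a nearly parametric rate.

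Our upper bounds apply martingale concentration to progressive losses, as is done in [4] and, for error-stable algorithms, in [15]. Those works control the average of the learning curve, while we estimate its endpoint. The hold-out bound is folklore, and our choice of weights follows Donoho's duality argument [10]. The main new ingredients are the lower bounds. They use classical secret sharing [20, 2], polynomial consistency checks [3], and information percolation [1, 19]. See [22] for a survey of learning curves and their extrapolation.

## 2 Problem Setup

*Notation.* We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max(x,0)$. The standard normal distribution function is $\Phi$. Unless stated otherwise, $c,C>0$ are absolute constants and $\asymp$ denotes equality up to such constants.

**Learning setting:** Examples $Z_i=(X_i,Y_i)\in\mathcal X\times\{\pm1\}$ are drawn i.i.d. from an unknown distribution $P$. A classifier $h$ has loss $\ell(h,(x,y))=\mathbf 1\{h(x)\ne y\}$ and risk $L_P(h)=\mathbb E\,\ell(h,Z)$. An algorithm $A$ maps finite sequences of examples to classifiers. It is *symmetric* if it ignores their order. With $S_t=(Z_1,\dots,Z_t)$, the *learning curve* is the random sequence
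$$L_t=L_P(A(S_t)),\qquad t=0,1,2,\dots$$

**Estimators:** An estimator $\widehat L$ is any measurable, possibly randomized, function of $S_n$. It may depend on $A$ and on all parameters of the problem, but not on $P$. Its target is $L_{\bar n}$ for a given horizon $\bar n\ge n$. The case $\bar n=n$ is ordinary risk estimation, and $\bar n>n$ is extrapolation.

Our upper bounds hold for any algorithm and any loss in $[0,1]$. Our lower bounds use deterministic symmetric algorithms and the zero-one loss.

## 3 Risk Estimation under Error Stability

### 3.1 Stability Conditions

**Definition 3.1 (Error stability [13, 5]).** The pair $(A,P)$ is *$\beta$-error stable in the worst case* if
$$|L_P(A(S))-L_P(A(S'))|\le\beta$$
for all sequences $S,S'$ of length at most $n$ that differ by one insertion, deletion or replacement. It is *$(\beta,\eta)$-error stable in probability* if, with probability at least $1-\eta$, we have $|L_t-L_{t-1}|\le\beta$ for all $\lceil n/2\rceil<t\le n$.

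The first condition implies the second with $\eta=0$. It also covers datasets outside the support of $P$.

### 3.2 The Optimal Rate

**Theorem 3.2.** *Let $n\ge2$, $0<\beta\le1$ and $0<\delta<1/16$, and set*
$$\varepsilon_0=\min\left\{1,\ \big(\beta\log(1/\delta)\big)^{1/3}+\sqrt{\frac{\log(1/\delta)}n}\right\}.$$

*(a) A hold-out estimator satisfies $|\widehat L-L_n|\le C\varepsilon_0$ with probability at least $1-\delta-\eta$ whenever $(A,P)$ is $(\beta,\eta)$-error stable in probability.*

*(b) There exist an input space, a deterministic symmetric algorithm $A$, and a finite family $\mathcal P$ of distributions such that $(A,P)$ is $\beta$-error stable in the worst case for all $P\in\mathcal P$, and every estimator satisfies*
$$\max_{P\in\mathcal P}\ \mathbb P\big(|\widehat L-L_n|\ge c\varepsilon_0\big)>\delta .$$

Thus error stability guarantees the accuracy of a fresh test set only when $\beta=O(n^{-3/2})$. Moreover, cross-validation, the bootstrap and their bias-corrected versions can improve the worst-case guarantee of one well-sized hold-out set by at most a constant factor.

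### 3.3 Realizing Prescribed Learning Curves

Part (b) follows from a more general construction. The example $Z_{t+1}$ is a valid test point for each of $A(S_0),\dots,A(S_t)$. To distinguish two candidate curves, we would spend it at the size $s\le t$ where they differ most. This motivates the following seminorm.

**Definition 3.3 (Progressive seminorm).** For $h:\{0,\dots,\bar n\}\to\mathbb R$, let
$$h^*(t)=\max_{s\le t}|h(s)|,\qquad \|h\|_{\rm pv}^2=\sum_{t=0}^{n-1}h^*(t)^2 .$$

The next theorem shows that, up to a constant, the entire sample need not contain more information than this strategy extracts.

**Theorem 3.4.** *Let $f_+,f_-:\{0,\dots,\bar n\}\to[7/16,9/16]$ and $0<\eta<1$. There exist an input space, a deterministic symmetric algorithm $A$, and finitely supported priors $\Pi_+,\Pi_-$ over distributions with the following properties.*

*(i) For each sign $b$ and each $P$ in the support of $\Pi_b$, there is an integer-valued function $u$ with $0\le u(S)\le|S|$ such that*
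$$|L_P(A(S))-f_b(u(S))|\le\eta\qquad\text{for every dataset $S$ with }|S|\le\bar n.$$
*One insertion, deletion or replacement changes $u$ by at most one. With probability at least $1-\eta$, $u(S_t)=t$ for all $t\le\bar n$.*

*(ii) If $P\sim\Pi_b$ and $S_n\sim P^n$, the two error probabilities of any test for $b$ sum to at least*
$$\tfrac12\exp\big(-1344\,\|f_+-f_-\|_{\rm pv}^2\big)-\eta .$$

**Proof sketch.** Consider sample sizes within $m$ of $n$, and take $k\approx n/m$. Each example has an identity from a large population. A sparse random collection of $k$-sets of identities carries coins biased towards $b$, and each coin is secret-shared among the members of its set. We tune the sparsity so that a fresh example and $n-m$ training examples open a coin with constant probability. The classifier uses this coin to set its error probability.

All $n$ examples together open only $O(m)$ coins in expectation, so they reveal no more than a hold-out set of size $O(m)$. The risk averages over the whole population, so it is essentially determined by the number of distinct genuine training examples. Finally, each test example carries check values that expose forged training examples, which gives stability on every dataset. We use one such construction for each dyadic $m$. Appendix A gives the full proof. ∎

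## 4 A Hard Instance in Gaussian Linear Classification

The construction above uses a very large, artificial input space. For stability in probability, a familiar learner suffices.

Let the inputs be symmetric $D\times D$ matrices with the Frobenius inner product, and let $G$ be a standard Gaussian vector in this space. For $a\in(0,1)$ and $v\in\{\pm D^{-1/2}\}^D$, define $P_{a,v}$ by
$$Y\sim\mathrm{Unif}\{\pm1\},\qquad X=Y\theta+G,\qquad \theta=a\sqrt{\frac D{2n}}\;vv^\top .$$
Given $t\ge1$ examples, the algorithm $A_\zeta$ computes
$$M_t=\sqrt{\frac2{Dt}}\sum_{i\le t}Y_iX_i,\qquad V_t=\arg\min_{V\succeq0}\ \tfrac12\|V-M_t\|_F^2+(2-\zeta^2)\operatorname{tr}V,$$
and predicts $\operatorname{sign}\langle V_t,X\rangle$, with $\operatorname{sign}(0)=1$. Equivalently, it soft-thresholds the eigenvalues of $M_t$ at $2-\zeta^2$.

**Theorem 4.1.** *Let $n\ge C$, $Cn^{-3/2}\le\beta\le1$ and $D=n^{66}$. There is a $\zeta\asymp n^{-1}\beta^{-2/3}$ such that the family*
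$$\mathcal P=\big\{P_{a,v}:\ a\in\{1-\zeta,\ 1-\tfrac32\zeta\},\ v\in\{\pm D^{-1/2}\}^D\big\}$$
*has the following properties. For all $P\in\mathcal P$, the pair $(A_\zeta,P)$ is $(\beta,n^{-9})$-error stable in probability. Every estimator satisfies*
$$\max_{P\in\mathcal P}\ \mathbb P\big(|\widehat L-L_n|\ge c\beta^{1/3}\big)\ge\tfrac14 .$$

We have not optimized the exponent of $D$. The instance lies just below the spectral threshold $a=1$ of the spiked Wigner model, whose likelihood ratio at a fixed distance from the threshold is analyzed in [12]. Our distance $\zeta$ may vanish with $n$. We show that the Fisher information for $a$ is $O(\zeta^{-2})$, so a change of order $\zeta$ cannot be reliably detected. Such a change moves the risk by order $(n\zeta)^{-1/2}$, while one example moves it by only $O((n\zeta)^{-3/2})$. The proof is in Appendix B.

## 5 Extension to General Classes of Learning Curves

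Error stability says that the learning curve is Lipschitz. We now allow any convex assumption on its shape.

**Assumption 5.1.** The class $\mathcal F\subseteq[0,1]^{\{0,\dots,\bar n\}}$ is closed, convex, and contains the constant curve $1/2$.

We say that $(A,P)$ *follows $\mathcal F$ with tolerance $\eta$* if, with probability at least $1-\eta$, some $f\in\mathcal F$ satisfies $\max_{t\le\bar n}|L_t-f(t)|\le\eta$. The curve $f$ may depend on the sample. The minimax accuracy is
$$\varepsilon^\star(\mathcal F,\delta)=\lim_{\eta\downarrow0}\ \sup_{\mathcal X,A}\ \inf_{\widehat L}\ \sup_P\ \inf\big\{\varepsilon\ge0:\mathbb P(|\widehat L-L_{\bar n}|>\varepsilon)\le\delta\big\},$$
where $P$ ranges over the distributions for which $(A,P)$ follows $\mathcal F$ with tolerance $\eta$. Define the modulus
$$\omega(\tau)=\max\big\{f(\bar n)-g(\bar n):\ f,g\in\mathcal F,\ \|f-g\|_{\rm pv}\le\tau\big\}.$$

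**Theorem 5.2.** *Under Assumption 5.1, for $0<\delta<1/16$,*
$$\frac1{111}\,\omega\big(\sqrt{\log(1/\delta)}\big)\ \le\ \varepsilon^\star(\mathcal F,\delta)\ \le\ \omega\big(\sqrt{\log(1/\delta)}\big).$$
*The upper bound is achieved by weighted progressive validation,*
$$\widehat L=w_0+\sum_{t=0}^{n-1}\sum_{s=0}^{t}w_{ts}\,\ell(A(S_s),Z_{t+1}),\tag{1}$$
*with weights that depend on neither the algorithm nor the data.*

The estimator (1) runs the algorithm only on prefixes of one ordering of the sample. In the minimax sense, other subsets of the data and full knowledge of the algorithm are worth at most a constant factor. The proof is in Appendix C.

## 6 Smooth Curves and Scaling Laws

Theorem 5.2 reduces each estimation problem to a deterministic extremal problem. We solve three of them in Appendix D. Here $\Delta^r$ denotes the $r$-th finite difference.

**Corollary 6.1.** *Fix $\delta\in(0,1/16)$ and let $n\to\infty$. Implicit constants may depend on the fixed parameters.*

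*(a) Let $\bar n=n$, and fix an integer $r\ge1$ and $K>0$. For curves with $|\Delta^rf|\le K/n^r$, we have $\varepsilon^\star\asymp n^{-r/(2r+1)}$.*

*(b) Let $\bar n=n$. For nonincreasing convex curves, $\varepsilon^\star\asymp n^{-1/3}$.*

*(c) Let $\bar n=\lceil\kappa n\rceil$ for a fixed $\kappa>1$. For completely monotone curves $f(t)=\int_{[0,1]}x^t\,d\mu(x)$, where $\mu\ge0$ has mass at most one,*
$$\varepsilon^\star=n^{-\arcsin(1/\kappa)/\pi+o(1)} .$$

The class in (c) contains every scaling law $c_0+\sum_ic_i(1+t/t_i)^{-\alpha_i}$ with positive parameters and $c_0+\sum_ic_i\le1$. For $\kappa=2$, the rate is $n^{-1/6+o(1)}$. The arcsine exponent is known for deterministic extrapolation of completely monotone functions [7]. The new point is that it also limits an estimator that has the raw data and the algorithm.

## 7 Conclusions

We determined the optimal accuracy of risk estimation under error stability and, more generally, under convex assumptions on the learning curve. Three questions remain. (1) Our polynomial-dimensional instance is stable in probability. Does the worst-case version of the lower bound hold for inputs with short descriptions? (2) Our lower bounds are minimax over algorithms. What is the rate when error stability is combined with bounded VC dimension? (3) Our hard instances have risks near $1/2$. What replaces $\|\cdot\|_{\rm pv}$ when the risk is promised to be small?

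## References

[1] E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.*, 2020.

[2] J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. *CRYPTO*, 1988.

[3] M. Ben-Or, S. Goldwasser and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*, 1988.

[4] A. Blum, A. Kalai and J. Langford. Beating the hold-out: bounds for K-fold and progressive cross-validation. *COLT*, 1999.

[5] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[6] O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.

[7] H. Brown and Y. Grabovsky. On feasibility of extrapolation of completely monotone functions. *SIAM J. Math. Anal.*, 2024.

[8] J. Chen, L. Lei, T. Sudijono, L. Sun and T. Xie. Compound selection decisions: an almost SURE approach. arXiv:2511.11862.

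[9] L. Devroye and T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Inf. Theory*, 1979.

[10] D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.

[11] I. Dumitriu and A. Edelman. Matrix models for beta ensembles. *J. Math. Phys.*, 2002.

[12] A. El Alaoui, F. Krzakala and M. Jordan. Fundamental limits of detection in the spiked Wigner model. *Ann. Statist.*, 2020.

[13] M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, 1999.

[14] S. Kutin and P. Niyogi. Almost-everywhere algorithmic stability and generalization error. *UAI*, 2002.

[15] Y. Li, M. E. Ildiz, D. Papailiopoulos and S. Oymak. Transformers as algorithms: generalization and stability in in-context learning. *ICML*, 2023.

[16] Y. Luo and R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

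[17] I. Nachum, R. Urbanke and T. Weinberger. The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

[18] I. Nachum, R. Urbanke and T. Weinberger. Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859.

[19] Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.*, 2020.

[20] A. Shamir. How to share a secret. *Commun. ACM*, 1979.

[21] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[22] T. Viering and M. Loog. The shape of learning curves: a review. *IEEE TPAMI*, 2023.

---

### Organization of the Appendix

- Appendix A proves Theorems 3.4 and 3.2.
- Appendix B analyzes the Gaussian instance of Theorem 4.1.
- Appendix C proves the characterization in Theorem 5.2.
- Appendix D computes the moduli for Corollary 6.1.

## A Proofs for Section 3

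### A.1 Proof of Theorem 3.4

Put $\bar f=(f_++f_-)/2$ and $h=(f_+-f_-)/2$. Then $f_b=\bar f+bh$ and $|h|\le1/16$.

**Step 1: We divide the sample sizes into blocks.** For $0\le j\le\lfloor\log_2n\rfloor$, let $B_j=\{t\ge0:2^j\le n-t<2^{j+1}\}$ and
$$m_j=\min(n,2^{j+1}),\quad k_j=1+\Big\lfloor\frac n{4m_j}\Big\rfloor,\quad \rho_j=\binom{n-m_j}{k_j-1}^{-1},\quad a_j=8h^*(n-2^j).$$
Add the block $B_\infty=\{n,\dots,\bar n\}$, with $k_\infty=n+1$, $\rho_\infty=1$ and $a_\infty=1/2$. The blocks partition $\{0,\dots,\bar n\}$. For every $t\in B_j$,
$$\rho_j\binom t{k_j-1}\ge1,\qquad 8|h(t)|\le a_j\le\tfrac12.\tag{2}$$
For finite $j$ we also have
$$\rho_j\binom n{k_j}\le7m_j.\tag{3}$$
Indeed, if $m_j>n/4$, then $k_j=1$ and the left side is $n<4m_j$. Otherwise, dropping subscripts,
$$\rho\binom nk=\frac nk\prod_{i=0}^{k-2}\frac{n-1-i}{n-m-i}\le4m\Big(1+\frac{2m}n\Big)^{k-1}\le4\sqrt e\,m,$$
because each denominator is at least $n/2$.

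**Step 2: We construct a random distribution.** Fix a sign $b$ and a large integer $N$. Independently for each block $j$ and each set $T\subseteq[N]$ of size $k_j$, draw a secret $\xi_{j,T}\in\{0,\pm1\}$ with
$$\mathbb P(\xi_{j,T}=\pm1)=\rho_j\frac{1\pm ba_j}2 .$$
View the secret as an element of $\mathbb F_3$. Give each member of $T$ a share in $\mathbb F_3$, with the shares uniform subject to summing to $\xi_{j,T}$.

Choose a finite field $\mathbb F$ of characteristic three, large enough that one element encodes all the shares of one identity and that $[N]$ can be identified with a subset of $\mathbb F\setminus\{0\}$. For each $i\in[N]$, draw a polynomial $q_i$ of degree at most $n$. Its constant term encodes the shares of $i$. Its other $n$ coefficients are independent and uniform.

The distribution $P$ draws independent uniform $x\in[N]$ and $r\in[0,1]$ and outputs
$$X=\big(x,\ q_x,\ (q_i(x))_{i\in[N]},\ r\big),\qquad Y=+1 .$$
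The input space consists of all tuples of an identity, a polynomial of degree at most $n$, a check vector in $\mathbb F^N$, and a number in $[0,1]$.

**Step 3: We define the algorithm.** Given a dataset $S$ with $|S|\le\bar n$, the classifier $A(S)$ acts on an input $(x,q,(c_i)_i,r)$ as follows.

1. It accepts a training example with identity $i$ and polynomial $q'$ if $q'(x)=c_i$. For each accepted identity, it keeps the least accepted polynomial in a fixed order. Let $U$ be the set of accepted identities, let $t=|U|$, and let $B_j$ be the block containing $t$. If $x\in U$, it predicts $+1$ and stops.
2. For each $T\subseteq U$ of size $k_j-1$, it adds the shares for $(j,T\cup\{x\})$, read from the kept polynomials and from $q$. Let $\xi$ be the first nonzero sum in a fixed order of the sets $T$, or $0$ if there is none.
3. It predicts $-1$ if $r\le p$ and $+1$ otherwise, where
$$p=\bar f(t)+\frac{h(t)\,\xi}{\pi_ta_j},\qquad \pi_t=1-(1-\rho_j)^{\binom t{k_j-1}},$$
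with the convention $0/0=0$.

By (2), $\pi_t\ge1-1/e>1/2$, so $|p-\bar f(t)|\le1/4$ and $p\in[0,1]$. On longer datasets, let $A$ output a constant classifier. The algorithm is deterministic and symmetric. It depends on neither $b$ nor the random choices of Step 2.

**Step 4: We compute the risk on every dataset.** For $U\subseteq[N]$ with $|U|=t\le\bar n$ and $x\notin U$, let $p(U,x)$ be the value of $p$ computed from the true secrets. The variable $\xi$ then has mean $\pi_tba_j$, so $\mathbb E\,p(U,x)=f_b(t)$.

For fixed $U$, different $x\notin U$ use disjoint collections of secrets. By Hoeffding's inequality and a union bound, the event
$$\mathcal E_b=\left\{\Big|\frac1{N-|U|}\sum_{x\notin U}p(U,x)-f_b(|U|)\Big|\le\frac\eta2\ \text{ for all }U\text{ with }|U|\le\bar n\right\}$$
fails with probability at most $2(N+1)^{\bar n}e^{-(N-\bar n)\eta^2/2}$. Choose $N$ so large that this probability and $\bar n(\bar n+1)/N$ are both at most $\eta/2$. Let $\Pi_b$ be the law of $P$ conditioned on $\mathcal E_b$. It has finite support.

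Fix $P$ in this support and an arbitrary dataset $S$ with $|S|\le\bar n$. Let $U(S)$ be the set of identities $i$ that occur in $S$ together with their true polynomial $q_i$. Set $u(S)=|U(S)|$. One insertion, deletion or replacement changes $u$ by at most one.

A test input drawn from $P$ accepts every true polynomial. It accepts a false polynomial $q'\ne q_i$ only if its identity $x$ is one of the at most $n$ roots of $q'-q_i$. Hence, for all but $\bar n(n+1)$ identities $x$, we have $x\notin U(S)$ and the error probability over $r$ equals $p(U(S),x)$. It follows that
$$|L_P(A(S))-f_b(u(S))|\le\frac\eta2+\frac{\bar n(n+1)}N\le\eta .$$
The identities in $S_{\bar n}$ are distinct except with probability at most $\bar n^2/N\le\eta$. This proves (i).

**Step 5: We bound the information about $b$.** Let $Q_b$ be the law of $S_n$ before conditioning on $\mathcal E_b$. Condition on the sampled identities, whose law does not depend on $b$. Let $U$ be the set they form.

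- For $i\notin U$, the sample reveals $q_i$ at no more than $n$ distinct nonzero points. By polynomial interpolation, these values are uniform and independent of $q_i(0)$.
- For $i\in U$, the sample reveals the shares of $i$ and coefficients independent of all secrets. The check values $q_i(x)$ are functions of these.
- If $T\not\subseteq U$, some share of $\xi_{j,T}$ is missing, so the visible shares are uniform and independent of the secret. If $T\subseteq U$, the shares are uniform given their sum.

The sample can therefore be generated from $(\xi_{j,T})_{T\subseteq U}$ without knowing $b$. The block $B_\infty$ contributes no such secret, since $k_\infty>n$.

The KL divergence between the two laws of one secret is $\rho_ja_j\log\frac{1+a_j}{1-a_j}\le3\rho_ja_j^2$. Data processing and (3) give
$$\mathrm{KL}(Q_+\|Q_-)\le\sum_{j<\infty}21m_ja_j^2\le2688\sum_{j<\infty}2^jh^*(n-2^j)^2 .$$
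For each $j$, at least $2^{j-1}$ values $t\in\{0,\dots,n-1\}$ satisfy $2^{j-1}<n-t\le2^j$. They all have $h^*(t)\ge h^*(n-2^j)$, and these ranges are disjoint. Thus
$$\mathrm{KL}(Q_+\|Q_-)\le5376\|h\|_{\rm pv}^2=1344\|f_+-f_-\|_{\rm pv}^2 .$$
By the Bretagnolle–Huber inequality [21], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}(Q_+\|Q_-)}$. Conditioning on $\mathcal E_b$ changes each law by at most $\eta/2$ in total variation. This proves (ii). ∎

### A.2 From Testing to Estimation

**Lemma A.1.** *Let $0<\delta<1/16$. Let $f,g$ take values in $[0,1]$, with $\|f-g\|_{\rm pv}^2\le\log(1/\delta)/42$ and $d:=f(\bar n)-g(\bar n)>0$. Apply Theorem 3.4 to*
$$f_+=\tfrac7{16}+\tfrac18f,\qquad f_-=\tfrac7{16}+\tfrac18g .$$
*For all sufficiently small $\eta$, every estimator has $\mathbb P(|\widehat L-L_{\bar n}|\ge d/17)>\delta$ under some $P$ in the support of $\Pi_+$ or $\Pi_-$.*

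**Proof.** Take $\eta\le d/16-d/17$, and suppose that some estimator violates the claim. By (i), under each $\Pi_b$ it satisfies $|\widehat L-f_b(\bar n)|<d/16$ with probability at least $1-\delta-\eta$. The two values $f_\pm(\bar n)$ differ by $d/8$. Choosing the nearer one is therefore a test with total error at most $2\delta+2\eta$.

On the other hand, $1344\|f_+-f_-\|_{\rm pv}^2=21\|f-g\|_{\rm pv}^2\le\frac12\log(1/\delta)$. By (ii), the total error is at least $\sqrt\delta/2-\eta$. Since $\sqrt\delta/2>2\delta$, this is a contradiction for small $\eta$. ∎

### A.3 Proof of Theorem 3.2

**(a)** Let $m=\min\{\lfloor n/2\rfloor,\lceil(\log(1/\delta)/\beta^2)^{1/3}\rceil\}$, and let $\widehat L$ be the average loss of $A(S_{n-m})$ on the last $m$ examples. By stability and Hoeffding's inequality, with probability at least $1-\delta-\eta$,
$$|\widehat L-L_n|\le\min\left\{1,\ m\beta+\sqrt{\frac{\log(2/\delta)}{2m}}\right\}\le C\varepsilon_0 .$$

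**(b)** Let $\bar n=n$, $\tau^2=\log(1/\delta)/42$ and $g=0$. Consider the two curves
$$f_1(t)=\big(d_1-\beta(n-t)\big)_+,\qquad f_2(t)=\min\{1,\tau/\sqrt n\},$$
where $d_1=\min\{1,(\beta\tau^2)^{1/3}\}$. Both are $\beta$-Lipschitz. We have $\|f_1\|_{\rm pv}^2\le d_1^3/(3\beta)\le\tau^2$ and $\|f_2\|_{\rm pv}^2\le\tau^2$. Let $f$ be the one with the larger endpoint, so that $f(n)\ge c\varepsilon_0$.

Apply Lemma A.1 with $\eta\le\beta/4$, and let $\mathcal P$ be the union of the two supports. The lemma gives the estimation lower bound. By Theorem 3.4(i), neighboring datasets have risks within $\beta/8+2\eta\le\beta$ under every $P\in\mathcal P$. ∎

## B Proof of Theorem 4.1

### B.1 Spectral Estimates

Let $W=\sqrt{2/D}\,G$. Its off-diagonal entries have variance $1/D$, and its diagonal entries have variance $2/D$. For $0\le s<1$, define
$$d\nu_s(\lambda)=\frac{\sqrt{4-\lambda^2}}{2\pi(1-s\lambda+s^2)}\,d\lambda\quad\text{on }[-2,2].$$

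**Lemma B.1.** *Let $v$ be a unit vector, let $M=W+svv^\top$, and let $\psi$ be $8$-Lipschitz on $[-5,5]$. With probability at least $1-CD^{-1/6}$,*
$$\Big|v^\top\psi(M)v-\int\psi\,d\nu_s\Big|\le D^{-1/6}\quad\text{and}\quad\Big|\frac1D\operatorname{tr}\psi(M)-\int\psi\,d\nu_0\Big|\le D^{-1/6}.$$

**Proof.** We may assume that $D$ is large. The event $\mathcal E=\{\|W\|\le4\}$ has probability at least $1-2e^{-cD}$.

By orthogonal invariance and the tridiagonal model [11], an orthogonal change of basis sends $v$ to $e_1$ and $M$ to a tridiagonal matrix $J$ with
$$J_{ii}\sim s\mathbf 1\{i=1\}+\mathcal N(0,2/D),\qquad J_{i,i+1}\sim\chi_{D-i}/\sqrt D .$$
Let $J_s$ be the half-infinite tridiagonal matrix with diagonal $(s,0,0,\dots)$ and off-diagonal entries $1$.

The spectral measure of $J_s$ at $e_1$ is $\nu_s$. To see this, put $R_s(z)=e_1^\top(z-J_s)^{-1}e_1$. The Schur complement gives $R_s=1/(z-s-R_0)=R_0/(1-sR_0)$. Here $R_0$ is the Stieltjes transform of the semicircle law, so $|R_0|\le1$ and $R_s$ has no poles. The boundary values of $R_0$ on $[-2,2]$ have modulus $1$ and real part $\lambda/2$. Hence $\operatorname{Im}R_s=\operatorname{Im}R_0/(1-s\lambda+s^2)$ there, and Stieltjes inversion gives $\nu_s$.

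Let $k=\lceil D^{1/3}\rceil$, and let $J',J_s'$ be the leading $k\times k$ blocks. On $\mathcal E$, all four matrices have spectrum in $[-5,5]$. By Jackson's theorem, $\psi$ is within $C/k$ on this interval of a polynomial of degree $k$. For such a polynomial, passing to the leading block does not change the $(1,1)$ entry. We also use the standard inequality $\|\psi(B)-\psi(B')\|_F\le8\|B-B'\|_F$ for symmetric matrices with spectra in $[-5,5]$. On $\mathcal E$, these facts give
$$\Big|v^\top\psi(M)v-\int\psi\,d\nu_s\Big|\le\frac Ck+8\|J'-J_s'\|_F .$$
For $i\le k$, we have $\mathbb E(\chi_{D-i}/\sqrt D-1)^2\le\mathbb E(\chi_{D-i}^2/D-1)^2\le3/D$. Thus $\mathbb E\|J'-J'_s\|_F^2\le8k/D$, and the right side has expectation at most $CD^{-1/3}$.

For the trace, apply this expectation bound with $s=0$ and average over $v=e_1,\dots,e_D$. On $\mathcal E$, replacing $W$ by $M$ changes the normalized trace by at most $8\|M-W\|_F/\sqrt D\le8/\sqrt D$. Markov's inequality now proves both claims. ∎

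### B.2 Fisher Information near the Threshold

Draw $v$ uniformly from $\{\pm D^{-1/2}\}^D$. The statistic $y=n^{-1/2}\sum_{i\le n}Y_iX_i$ is sufficient and has the form
$$y=au+G,\qquad u=\sqrt{D/2}\;vv^\top .$$
Let $p_a$ be its marginal density and $I(a)$ the Fisher information of this family.

**Lemma B.2.** *If $0<a\le1-\zeta$ and $D\ge C\zeta^{-4}$, then $I(a)\le2\zeta^{-2}$.*

**Proof.** **Step 1: We express $I(a)$ through posterior overlaps.** Treat symmetric matrices as Euclidean vectors. Let $m(y)$ and $\Sigma(y)$ be the posterior mean and covariance of $u$. The prior is finite, so all the differentiations and integrations by parts below are justified.

The norm $\|u\|$ is constant. The score is therefore
$$\partial_a\log p_a=\mathbb E[\langle u,G\rangle\mid y]=\langle m,y\rangle-a\|u\|^2 .$$
Since $\nabla m=a\Sigma$, its gradient in $y$ is $m+a\Sigma y$. Gaussian integration by parts gives
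$$I(a)=\mathbb E\big[\langle u,G\rangle\,\partial_a\log p_a\big]=\mathbb E\|m\|^2+a\,\mathbb E\langle\Sigma m,y\rangle,$$
and a second application gives
$$\mathbb E\langle\Sigma m,y\rangle=a\,\mathbb E\langle\Sigma m,m\rangle+\mathbb E\operatorname{div}(\Sigma m).$$
The derivative of $\Sigma$ is $a$ times the third central posterior moment. Constancy of $\|u\|$ implies $\mathbb E[\|u-m\|^2(u-m)\mid y]=-2\Sigma m$. Therefore $\operatorname{div}(\Sigma m)=a\operatorname{tr}\Sigma^2-2a\langle\Sigma m,m\rangle$, and
$$I(a)=\mathbb E\|m\|^2+a^2\,\mathbb E\big[\operatorname{tr}\Sigma^2-\langle\Sigma m,m\rangle\big].$$
Let $Q=\langle u,u'\rangle$ for two independent posterior draws. Then $\|m\|^2=\mathbb E[Q\mid y]$. Since $0\preceq\Sigma\preceq\mathbb E[u\otimes u\mid y]$, we also have $\operatorname{tr}\Sigma^2\le\mathbb E[Q^2\mid y]$. Hence
$$I(a)\le\mathbb EQ+\mathbb EQ^2.\tag{4}$$

**Step 2: We compare with an erasure channel.** This is the information-percolation argument of [1, 19], which we include for completeness. With $\sigma=\sqrt D\,v$,
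$$\mathbb EQ^2=\frac1{4D^2}\sum_{i,j,k,l}\mathbb E\big(\mathbb E[\sigma_i\sigma_j\sigma_k\sigma_l\mid y]\big)^2.\tag{5}$$
The diagonal of $y$ carries no information about $\sigma$. After rescaling, each edge $i<j$ reveals $O=\gamma B+\mathcal N(0,1)$, where $B=\sigma_i\sigma_j$ and $\gamma^2=a^2/D$.

Replace one edge by a channel that reveals $B$ with probability $\gamma^2$ and nothing otherwise. We claim that this does not decrease $\mathbb E(\mathbb E[F\mid\text{observations}])^2$, for any function $F(\sigma)$.

Condition on all other observations, and let $\mu$ be the conditional mean of $B$. The conditional expectation of $F$ given $B$ is affine in $B$. It thus suffices to compare the variances of the posterior mean of $B$ under the two channels. Under erasure, this variance is $\gamma^2(1-\mu^2)$. Under the Gaussian channel, the posterior mean $\widehat B=\tanh(\gamma O+\operatorname{artanh}\mu)$ is $\gamma$-Lipschitz in $O$, so
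$$\operatorname{Var}\widehat B=\operatorname{Cov}(B,\widehat B)=\frac{1-\mu^2}2\Big(\mathbb E[\widehat B\mid B=1]-\mathbb E[\widehat B\mid B=-1]\Big)\le\gamma^2(1-\mu^2).$$
This proves the claim. We apply it to each edge in turn.

**Step 3: We bound the erasure model.** The revealed edges form an Erdős–Rényi graph with edge probability $a^2/D$. The squared conditional expectation in (5) is $1$ if $i,j,k,l$ split into two connected pairs, and $0$ otherwise. The sum is therefore at most $3\,\mathbb E(\sum_{\mathcal C}|\mathcal C|^2)^2$, where $\mathcal C$ ranges over components.

Let $K$ be the size of the component of vertex $1$. Given one component, the remaining graph is a smaller Erdős–Rényi graph. Separating equal and distinct components gives
$$\mathbb E\Big(\sum_{\mathcal C}|\mathcal C|^2\Big)^2\le D\,\mathbb EK^3+D^2(\mathbb EK)^2 .$$
The variable $K$ is dominated by the total size of a branching process with $\mathrm{Bin}(D,a^2/D)$ offspring. Since $a^2\le1-\zeta$, we have $\mathbb EK\le1/\zeta$ and
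$$\mathbb P(K>k)\le\mathbb P\big(\mathrm{Bin}(kD,a^2/D)\ge k\big)\le e^{-k\zeta^2/2}.$$
Thus $\mathbb EK^3\le C\zeta^{-6}$, and $\mathbb EQ^2\le\frac34(\zeta^{-2}+C\zeta^{-6}/D)\le\zeta^{-2}$. Substituting in (4) completes the proof. ∎

### B.3 Completing the Proof

Set $\zeta=C_1n^{-1}\beta^{-2/3}$ for a large absolute constant $C_1$. If the constant in the theorem is large enough, then $1/n\le\zeta\le1/8$. Write $a_+=1-\zeta$, $a_-=1-\frac32\zeta$ and $\varphi(\lambda)=(\lambda-2+\zeta^2)_+$.

We have $V_t=\varphi(M_t)$, and $M_t$ has the law of $W+a\sqrt{t/n}\,vv^\top$. Whenever $V_t\neq0$,
$$L_t=\Phi\Big(-\frac{\langle V_t,\theta\rangle}{\|V_t\|_F}\Big)=\Phi\left(-\frac a{\sqrt{2n}}\cdot\frac{v^\top\varphi(M_t)v}{\sqrt{D^{-1}\operatorname{tr}\varphi(M_t)^2}}\right).\tag{6}$$
Define the deterministic counterparts
$$g(s)=\frac{\int\varphi\,d\nu_s}{(\int\varphi^2\,d\nu_0)^{1/2}},\qquad \mu_a(t)=\frac{a\,g(a\sqrt{t/n})}{\sqrt{2n}} .$$
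Direct integration gives $\int\varphi\,d\nu_0\asymp\zeta^5$ and $\int\varphi^2\,d\nu_0\asymp\zeta^7$.

For $s\in[1/2,1-\zeta]$ and $\lambda\in[2-\zeta^2,2]$, the denominator $1-s\lambda+s^2=(1-s)^2+s(2-\lambda)$ lies between $(1-s)^2$ and $2(1-s)^2$. Its derivative in $s$ lies between $-2(1-s)$ and $-(1-s)$. Therefore
$$g(s)\asymp\frac{\zeta^{3/2}}{(1-s)^2},\qquad g'(s)\asymp\frac{\zeta^{3/2}}{(1-s)^3}.$$
For $a=a_\pm$ and $t\in[n/2,n]$, we have $a\sqrt{t/n}\in[1/2,1-\zeta]$. It follows that
$$0\le\mu_a(t)\le C,\qquad|\mu_a'(t)|\le C(n\zeta)^{-3/2},\qquad\mu_{a_+}(n)-\mu_{a_-}(n)\ge c(n\zeta)^{-1/2}.\tag{7}$$

Apply Lemma B.1 to $\varphi$ and $\varphi^2$ at each integer $t\in[n/2,n]$. Since $D^{-1/6}=n^{-11}$ and $\zeta\ge1/n$, both spectral quantities in (6) have relative error $O(n^{-4})$. Hence, for every $P_{a,v}\in\mathcal P$, with probability at least $1-n^{-9}$,
$$\max_{n/2\le t\le n}|L_t-\Phi(-\mu_a(t))|\le Cn^{-4}.\tag{8}$$
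On this event, (7) bounds consecutive differences of $L_t$ by $CC_1^{-3/2}\beta+Cn^{-4}\le\beta$. This proves stability.

By Lemma B.2,
$$\mathrm{TV}(p_{a_+},p_{a_-})\le\frac12\int_{a_-}^{a_+}\sqrt{I(a)}\,da\le\frac{\sqrt2}4<0.36 .$$
By (7), the two values $\Phi(-\mu_{a_\pm}(n))$ differ by some $d\ge c\beta^{1/3}$. So, for one of the two values of $a$ and uniform $v$, any given estimator misses the corresponding value by at least $d/2$ with probability at least $0.32$. By (8), it misses $L_n$ by at least $d/4$ with probability at least $1/4$. The same then holds for some fixed $v$. ∎

## C Proof of Theorem 5.2

Let $\mathcal H=\mathcal F-\mathcal F$ and $\tau_0=\sqrt{\log(1/\delta)}$. The set $\mathcal H$ is compact, convex and symmetric. In particular, $\omega(\lambda\tau)\ge\lambda\omega(\tau)$ for $0\le\lambda\le1$.

**Step 1: Lower bound.** Choose $f,g\in\mathcal F$ attaining $\omega(\tau_0/\sqrt{42})$, which we may assume is positive. The curves $f_\pm$ of Lemma A.1 are convex combinations of $f$ or $g$ with the constant $1/2$, so they lie in $\mathcal F$. By Theorem 3.4(i), the resulting pairs $(A,P)$ follow $\mathcal F$ with tolerance $\eta$. Lemma A.1 applies for all small $\eta$ and gives
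$$\varepsilon^\star\ge\frac{\omega(\tau_0/\sqrt{42})}{17}\ge\frac{\omega(\tau_0)}{111}.$$

**Step 2: Choice of weights.** For triangular arrays indexed by $0\le s\le t<n$, consider the mutually dual norms
$$\|w\|=\Big(\sum_t\Big(\sum_s|w_{ts}|\Big)^2\Big)^{1/2},\qquad\|e\|_*=\Big(\sum_t\max_s e_{ts}^2\Big)^{1/2}.$$
Define the linear map $(Eh)_{ts}=h(s)$, so that $\|Eh\|_*=\|h\|_{\rm pv}$. Let
$$B(w)=\max_{h\in\mathcal H}\big[h(\bar n)-\langle w,Eh\rangle\big],\qquad\tau=\sqrt{2\log(4/\delta)}\le\sqrt3\,\tau_0 .$$
The minimax theorem allows us to exchange the infimum and the maximum of a function that is affine in each argument, when the maximum is over a compact convex set. Thus
$$\inf_w\big[B(w)+\tau\|w\|\big]=\max_{h\in\mathcal H,\ \|e\|_*\le\tau}\ \inf_w\big[h(\bar n)-\langle w,Eh-e\rangle\big]=\omega(\tau).$$
The last equality holds because the inner infimum is $-\infty$ unless $Eh=e$.

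Fix $\gamma>0$, and choose $w$ with $B(w)+\tau\|w\|\le\omega(\tau)+\gamma$. As $f$ ranges over $\mathcal F$, the values $f(\bar n)-\langle w,Ef\rangle$ form an interval of length $B(w)$. Let $w_0$ be its midpoint.

**Step 3: Concentration.** With $L=(L_t)_{t\le\bar n}$, the estimator (1) satisfies
$$\widehat L-L_{\bar n}=\big[w_0+\langle w,EL\rangle-L_{\bar n}\big]+\sum_{t<n}\sum_{s\le t}w_{ts}\big(\ell(A(S_s),Z_{t+1})-L_s\big).$$
If $L$ is within $\eta$ of $\mathcal F$, the bracket has absolute value at most $B(w)/2+\eta(1+\sum_{t,s}|w_{ts}|)$.

The second term is a sum of martingale differences. Given $S_t$, the $t$-th difference lies in an interval of length $\sum_s|w_{ts}|$. By the Azuma–Hoeffding inequality, the sum exceeds $\tau\|w\|/2$ in absolute value with probability at most $2e^{-\tau^2/2}=\delta/2$.

For $\eta\le\delta/2$, both bounds hold with probability at least $1-\delta$. Letting $\eta\to0$ and then $\gamma\to0$ gives $\varepsilon^\star\le\omega(\tau)/2\le\omega(\tau_0)$. ∎

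## D Proof of Corollary 6.1

All three classes satisfy Assumption 5.1, so it suffices to compute $\omega(\tau)$ for the fixed value $\tau=\sqrt{\log(1/\delta)}>1$. In the upper bounds, $h=f-g$ is a difference of two curves in the class with $\|h\|_{\rm pv}\le\tau$. Definition 3.3 implies
$$|h(t)|\le\frac\tau{\sqrt{n-t}}\qquad(0\le t<n).\tag{9}$$

**(a)** Take $m=\lfloor n^{2r/(2r+1)}\rfloor$. An $r$-th difference with step $m$ is a sum of $m^r$ such differences with step one. Hence
$$\Big|\sum_{i=0}^r(-1)^i\binom rih(n-im)\Big|\le2K(m/n)^r .$$
By (9), $|h(n)|\le2K(m/n)^r+2^r\tau/\sqrt m=O(n^{-r/(2r+1)})$.

Conversely, take $g=0$ and $f(t)=\min(1,K)(m/n)^re^{(t-n)/m}$. Both curves lie in the class, $\|f\|_{\rm pv}^2\le m^{2r+1}/n^{2r}\le1$, and $f(n)\asymp n^{-r/(2r+1)}$.

**(b)** Take $m=\lfloor n^{2/3}\rfloor$. A nonincreasing convex curve in $[0,1]$ satisfies $0\le f(t-1)-f(t)\le1/t$. By (9), $|h(n)|\le\tau/\sqrt m+2m/n=O(n^{-1/3})$.

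Conversely, take $f(t)=1-\min(t,n-m)/n$ and $g(t)=1-t/n$. Then $\|f-g\|_{\rm pv}^2\le m^3/n^2\le1$ and $f(n)-g(n)=m/n$.

**(c)** Write $\gamma(\kappa)=\frac2\pi\arcsin(1/\kappa)$, and fix $\alpha\in(0,1/4)$.

*Upper bound.* If $\mu,\mu'$ represent $f,g$, put $H(z)=\int_{(0,1]}x^{nz}\,d(\mu-\mu')(x)$. This function is analytic and bounded by $2$ on $\operatorname{Re}z>0$, and $H(t/n)=h(t)$ for $t\ge1$. Cauchy's estimate gives $|H'|\le C_\alpha$ on $[\alpha/2,\infty)$. Together with (9), this yields $|H|\le C_\alpha n^{-1/2}$ on $[\alpha,1-\alpha]$.

The map $z\mapsto\sqrt{z^2-1}$ sends the right half-plane slit along $(0,1]$ conformally onto the right half-plane. The slit corresponds to the segment $(-i,i)$. Seen from $\kappa$, the slit therefore has harmonic measure $\gamma(\kappa)$.

The two-constants theorem states that an analytic function bounded by $1$, and by $\epsilon$ on a boundary set of harmonic measure $\gamma$, is bounded by $\epsilon^\gamma$ at the point of observation. Apply it to $H/2$ on $\{\operatorname{Re}z>\alpha\}\setminus(\alpha,1-\alpha]$. We obtain
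$$|h(\bar n)|\le|H(\kappa)|+O(1/n)\le C_\alpha\,n^{-\frac12\gamma\left(\frac{\kappa-\alpha}{1-2\alpha}\right)}.$$

*Lower bound.* On $\operatorname{Re}z>0$, define
$$F(z)=n^{-1/2}\cosh\Big(\frac{\log n}\pi\arccos\frac1z\Big).$$
Across $(0,1]$, the two boundary values of $\arccos(1/z)$ are opposite and purely imaginary. Since $\cosh$ is even, $F$ extends analytically there, and $|F|\le n^{-1/2}$ on $(0,1]$. The real part of $\arccos(1/z)$ lies in $[0,\pi/2]$, so $|F|\le1$ on the half-plane. On $(1,\infty)$, $F$ is increasing and $F(z)\ge\frac12n^{-\gamma(z)/2}$.

The function $H(z)=F(\alpha+(1-\alpha)z)/(1+z)$ is real on the real axis. It lies in the Hardy space $H^2(\operatorname{Re}z>-\alpha)$ with norm $O(1)$. By the Paley–Wiener theorem,
$$H(z)=\int_0^\infty e^{-\lambda z}\psi(\lambda)\,d\lambda$$
for a real $\psi$ with $\int_0^\infty\psi^2e^{2\alpha\lambda}\,d\lambda=O(1)$. By Cauchy–Schwarz, $\|\psi\|_1\le C_\alpha$ for some $C_\alpha\ge1$.

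Push the positive and negative parts of $\psi/C_\alpha$ forward under $x=e^{-\lambda/n}$. This gives two completely monotone curves with difference $h(t)=H(t/n)/C_\alpha$. We have $|h(t)|\le n^{-1/2}$ for $t\le n$, so $\|h\|_{\rm pv}\le1$, while
$$h(\bar n)\ge c_{\alpha,\kappa}\,n^{-\frac12\gamma(\alpha+(1-\alpha)\kappa)}.$$
Letting $\alpha\downarrow0$ in both bounds gives $\omega(\tau)=n^{-\gamma(\kappa)/2+o(1)}$. ∎
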